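# The Cost of Label Noise after Optimal Retraining Is a Staircase in the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Das et al. (2025) proved that retraining on predicted labels improves accuracy in a separable Gaussian mixture whose labels are flipped with probability $p$. Their guarantee needs at least about $d/(1-2p)^2$ samples in dimension $d$. We determine how far any form of retraining can lower this requirement. In the worst case over distributions with margin $\gamma$, the answer has order $d/(1-2p)^{\nu(\gamma)}$, where $\nu$ is a step function. Its steps have heights $0,\frac85,\frac{16}9,\frac{24}{13},\dots$, and it jumps at the smallest positive zeros of the even Hermite polynomials. For $\gamma\le1$ we also find the leading constant and a least favorable distribution. The lower bound is unconditional. It allows arbitrary relabeling rules, unlimited computation and $o(d/\log d)$ adaptive rounds.

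## 1 Introduction

To retrain a classifier is to relabel its training set using its own predictions and then fit it again. Das et al. (2025) study one such round for two classes that are separated by a margin $\gamma$ along a hidden direction and are Gaussian in the other directions. Each label is flipped with probability $p<1/2$. Write $\eta=1-2p$.

Their initial classifier needs order $d/\eta^2$ samples, and their guarantee that retraining helps begins a logarithmic factor above this. They expect this range to be tight up to logarithms, because of an $\Omega(d/\eta^2)$ lower bound that they state for all classifiers. That bound does not hold in their model (Remark 4.4). So it remains to find how many samples retraining needs, and how the number depends on the margin.

Here is the intuition. A model that is slightly correlated with the separator produces slightly non-Gaussian scores, and relabeling can turn this deviation into a better model. The more Gaussian moments the data match along the separator, the weaker the effect. A margin forbids mass near the origin, so it limits the number of moments that can match. This number is an integer, which produces the staircase in Table 1.

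| Margin | Initial training | One retraining round | Many rounds |
|---|---|---|---|
| $\gamma>\gamma_1=1$ | $2$ | $1$ | $0$ |
| $\gamma=\gamma_1$ | $2$ | $3/2$ | $4/3$ |
| $\gamma_2<\gamma<\gamma_1$ | $2$ | $5/3$ | $8/5$ |
| $\gamma=\gamma_2\approx0.742$ | $2$ | $7/4$ | $12/7$ |
| $0.617\approx\gamma_3<\gamma<\gamma_2$ | $2$ | $9/5$ | $16/9$ |
| $\gamma_{m+1}<\gamma<\gamma_m$ | $2$ | $2-\frac1{2m+1}$ | $2-\frac2{4m+1}$ |

**Table 1.** The optimal worst-case exponent $\nu$ in $n\asymp d/\eta^\nu$. The noise has unit variance, and $\gamma_m$ is the smallest positive zero of the Hermite polynomial of degree $2m$.

The **main contributions** are the following.

**(a)** In Section 4.1 we find the best accuracy of any retraining scheme. The lower bound covers every algorithm that accesses the features through $o(d/\log d)$ adaptive matrix–vector products.

**(b)** In Section 4.2 we find the tradeoff between rounds and samples for each data distribution.

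**(c)** In Section 4.3 we solve the worst case for each margin. When $\gamma\le1$, the best accuracy jumps from chance to nearly perfect at an explicit sample size, and a Gauss–Radau quadrature rule is least favorable.

## 2 Related Work

**Retraining and label noise.** The closest work after Das et al. (2025) is Javanmard et al. (2025). They derive the optimal relabeling rule within a family of approximate message passing (AMP) iterations, for classical Gaussian mixtures and generalized linear models. Our matching scheme applies that idea to the margin model. They do not give a lower bound outside their family or treat margins. Other computational effects of label noise were found by Yi et al. (2016) for sparse mixtures and by Diakonikolas et al. (2023) for margin halfspaces.

**Optimality of AMP.** Celentano et al. (2020) and Montanari and Wu (2022) show, in regression and low-rank models, that Bayes AMP is optimal among first-order methods with Lipschitz updates and a fixed number of iterations. Theorem 4.1 has the same kind of conclusion, with no regularity assumption and almost linearly many iterations. Li (2026) and Fu et al. (2026) prove optimality for a different class, polynomials of growing degree, in the spiked Wigner model. Matrix–vector lower bounds for eigenvalue problems appear in Simchowitz et al. (2018) and Braverman et al. (2020). Lemma A.2 adapts the Gaussian conditioning used there and in Bolthausen (2014).

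**Hidden non-Gaussian directions.** The first unmatched Gaussian moment is known to govern the difficulty of finding a hidden direction (Diakonikolas et al., 2017; Dudeja and Hsu, 2022; Damian et al., 2024). Diakonikolas et al. (2017) and Bubeck et al. (2019) build hard instances from Gauss–Hermite quadrature. Montanari and Richard (2014) showed how side information lets an iteration exploit a higher-order signal in tensor PCA, and our recursion has the same form near zero. The extremal argument in Appendix D is the classical Chebyshev–Markov method (Karlin and Studden, 1966).

## 3 Preliminaries

**Notation.** $G$ is a standard normal variable, independent of everything else, and $\Phi$ is its CDF. The monic Hermite polynomials $\mathrm{He}_j$ are orthogonal for $G$, with $\mathbb E\,\mathrm{He}_j(G)^2=j!$. Let $\gamma_m$ be the smallest positive zero of $\mathrm{He}_{2m}$, and set $\gamma_0=\infty$. We use $\|\cdot\|$ for Euclidean and operator norms. Scalar functions act on vectors entrywise.

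**Definition 3.1 (Retraining scheme).** A retraining scheme for a sample $\{(x_i,\hat y_i)\}_{i\le n}$ sees the noisy labels $\hat y_i$ and accesses the features through steps of two types.

- In a *training step*, it chooses labels $v\in\mathbb R^n$. It receives the model $\theta=\frac1n\sum_iv_ix_i$ and the scores $(\langle x_i,\theta\rangle)_{i\le n}$.
- In a *scoring step*, it chooses any $\theta\in\mathbb R^d$ and receives its scores.

It then outputs a classifier $x\mapsto\operatorname{sign}\langle x,\hat\theta\rangle$ with $\hat\theta\ne0$. Each choice may be any measurable function of the noisy labels, the earlier answers and private randomness.

The initial classifier of Das et al. takes one training step. Full or consensus-based retraining with their learner takes two. One step of each type computes the gradient of any loss of a linear model, so retraining by gradient descent is also covered.

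## 4 Optimal Retraining under Label Noise: Theoretical Analysis

**Problem setting.** We use the margin model of Das et al. with balanced classes and with the covariance of their lower bound:
$$x=yR\mu+z,\qquad z\sim\mathcal N(0,I_d-\mu\mu^{\mathsf T}),\qquad R=\gamma(1+u).$$
Here $\mu$ is a unit vector, $y$ is uniform on $\{\pm1\}$, and $y,u,z$ are independent. They take $u>0$ with unit sub-gaussian norm. We allow any bounded $u\ge0$. The observed label $\hat y$ equals $-y$ with probability $p$, independently, and equals $y$ otherwise.

The direction $\mu$ is uniform on the sphere. A scheme may know $p$ and the law of $R$. Its error $\mathsf{err}$ is the probability that it misses the true label of a fresh point. Limits of the error are taken as $d\to\infty$ with $n/d\to\lambda\in(0,\infty)$, for fixed $p$ and a fixed law of $R$.

Let $X$ be the matrix with rows $\hat y_ix_i$. Then
$$X=s\mu^{\mathsf T}+Z,$$
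where the rows of $Z$ are independent $\mathcal N(0,I_d-\mu\mu^{\mathsf T})$ vectors. The entries of $s$ are independent copies of a variable $S$ that equals $R$ with probability $1-p$ and $-R$ with probability $p$. The noisy labels are independent of $(X,\mu)$. After absorbing their signs into $v$, a training step returns $\theta=X^{\mathsf T}v/n$ and $X\theta$.

### 4.1 The Best Accuracy of Any Scheme

If the component of $\theta$ along $\mu$ is $\sqrt b$ times the norm of its orthogonal component, its error is
$$\mathcal E(b)=\mathbb E\,\Phi(-\sqrt b\,R).$$
For $b\ge0$, put $Y_b=bS+\sqrt b\,G$ and define
$$\psi_b(Y_b)=\mathbb E[S-\sqrt b\,G\mid Y_b]=(1+b)\,\mathbb E[S\mid Y_b]-Y_b,\qquad F(b)=\mathbb E\,\psi_b(Y_b)^2.$$
Finally, let
$$b_0=0,\qquad b_{t+1}=\lambda F(b_t).$$

**Theorem 4.1 (Lower bound for all schemes).** *Consider any retraining scheme with $o(d/\log d)$ steps.*

*(i) If at most $t$ of them are training steps, where $t$ is fixed, then $\liminf\mathsf{err}\ge\mathcal E(b_t)$.*

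*(ii) If $\lambda F(b)<b$ for some $b>0$, then $\liminf\mathsf{err}\ge\mathcal E(b)$, however many of them are training steps.*

The proof is in Appendix A.

**Technical challenges.** State evolution follows an algorithm one round at a time, which is not feasible for discontinuous rules over nearly $d$ rounds. We also cannot simplify the posterior by revealing $\langle s,v\rangle$, because one real number can encode all of $s$.

We instead show that each step rotates the unexplored signal by an angle. If the angles were fixed in advance, the scheme would see each $s_i$ through a scalar Gaussian channel. A change of measure fixes $T$ angles at a cost of $n^{O(T)}$, and exponential concentration absorbs this cost. The resulting inequality controls the span of all models so far, so errors do not accumulate over rounds.

**Theorem 4.2 (A matching scheme).** *Start from $\theta^0=0$ and $v^1=(\mathbb ES)\mathbf 1$. For $t\ge1$, set*
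$$\theta^t=\tfrac1dX^{\mathsf T}v^t-\lambda c_{t-1}\theta^{t-1},\qquad v^{t+1}=\psi_{b_t}(X\theta^t-v^t),$$
*where $c_0=0$ and $c_t=\mathbb E\,\psi_{b_t}'(Y_{b_t})$. Then $\theta^t$ uses $t$ training steps, and its error tends to $\mathcal E(b_t)$ for every $\mu$.*

Appendix B derives this from standard state evolution.

### 4.2 Rounds versus Samples

Fix a target error $\delta\in(0,1/2)$. Let $\lambda_t$ be the infimum of the ratios $\lambda$ at which some scheme with $o(d/\log d)$ steps, at most $t$ of them training steps, has $\limsup\mathsf{err}<\delta$. Define $\lambda_\infty$ in the same way without the limit $t$.

Put $a=\mathbb ER$ and $h_j=\mathbb E\,\mathrm{He}_j(R)$. The *index* of $R$ is the smallest even $k\ge2$ with $h_k\ne0$. Theorem 4.5(i) shows that it is finite.

**Theorem 4.3 (Sample complexity of a given distribution).** *Let $R$ have index $k$, and let $\eta\to0$.*

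*(i) For each fixed $t\ge1$,*
$$\lambda_t=\Theta(\eta^{-\nu_t}),\qquad \nu_t=\frac{2}{\sum_{i=0}^{t-1}(k-1)^{-i}}.$$

*(ii) If $k=2$, then $\lambda_\infty=\Theta(1)$. If $k\ge4$, then*
$$\lambda_\infty=(1+o(1))\,C(R)\,\eta^{-2+\frac2{k-1}},\qquad C(R)=\frac{k-2}{k-1}\left(\frac{(k-1)!}{(k-2)\,h_k^2\,a^{2k-4}}\right)^{\frac1{k-1}}.$$

The proof is in Appendix C. The constant $C(R)$ does not depend on $\delta$. So for $k\ge4$ and $\eta\to0$, the best error tends to $1/2$ at any fixed factor below the threshold, and to $0$ at any fixed factor above it.

**Remark 4.4 (The lower bound of Das et al.).** Theorem 4.6 of Das et al. asserts that every classifier needs $\Omega(d/\eta^2)$ samples when $\gamma=1$. The choice $u\equiv1$ meets their assumptions and has index $2$, so Theorem 4.3(ii) contradicts this. Their proof uses Fano's inequality as if $\mu$ remained uniform on a packing after conditioning on the features. In this model the features depend on $\mu$.

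In fact, with unrestricted access to the features, $O(d+\eta^{-2})$ samples suffice at every margin. Use half the sample to find a unit $\theta$ whose slab $\{|\langle x,\theta\rangle|<\gamma\}$ contains no sample point; $\mu$ is one such vector. Slabs have VC dimension $O(d)$, so $O(d)$ points make the probability of this slab smaller than any given constant. As $R$ is bounded, this forces $\theta$ to be close to $\pm\mu$. A majority vote on the other half fixes the sign. The exponents in Theorem 4.3 are therefore a cost of how retraining accesses the data.

### 4.3 The Worst Case for a Given Margin

Given $\gamma>0$, choose $m\ge0$ with $\gamma_{m+1}\le\gamma<\gamma_m$. The polynomial
$$\mathrm{He}_{2m+2}(x)\,\mathrm{He}_{2m}(\gamma)-\mathrm{He}_{2m}(x)\,\mathrm{He}_{2m+2}(\gamma)$$
has $m+1$ positive zeros, the smallest of which is $\gamma$. A unique law on these zeros has the same even moments as $G$ up to order $4m$. We verify both facts in Appendix D. Let $R_\gamma$ have this law, which is a Gauss–Radau rule with a node at the margin.

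**Theorem 4.5 (The staircase).** *Define $k(\gamma)=4m+2$ if $\gamma_{m+1}<\gamma<\gamma_m$, and $k(\gamma)=4m+4$ if $\gamma=\gamma_{m+1}$.*

*(i) Every bounded $R\ge\gamma$ has index at most $k(\gamma)$, and $R_\gamma$ attains this index. For $R_\gamma$, the coefficient $h_{k(\gamma)}$ equals $(2m)!\,\mathrm{He}_{2m+2}(\gamma)/\mathrm{He}_{2m}(\gamma)$ in the first case and $-(2m+2)!$ in the second.*

*(ii) Fix any $\bar R\ge\max R_\gamma$, and take the supremum of $\lambda_\infty$ over all laws on $[\gamma,\bar R]$. If $\gamma>1$, it stays bounded as $\eta\to0$. If $\gamma\le1$, then*
$$\sup\lambda_\infty=(1+o(1))\,C(R_\gamma)\,\eta^{-2+\frac{2}{k(\gamma)-1}}.$$

The proof is in Appendix D. Since $\nu_t$ is nondecreasing in $k$, Table 1 follows from Theorems 4.3 and 4.5.

**Remark 4.6 (An example).** At $\gamma^2=2/3$, the variable $R_\gamma^2$ equals $2/3$ with probability $18/19$ and $7$ with probability $1/19$. Here $k=6$ and $h_6=10/3$, and the threshold is $n\approx1.13\,d/\eta^{8/5}$.

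**Remark 4.7 (Effect of the margin).** The classical asymptotic $\gamma_m\sim\pi/\sqrt{8m}$ (Szegő, 1975) shows that the exponent is $2-(4/\pi^2+o(1))\gamma^2$ as $\gamma\to0$. Thus retraining beats the exponent $2$ at every positive margin, but no smaller exponent works for all margins.

**Remark 4.8 (Label privacy).** Binary randomized response with privacy parameter $\varepsilon$ has $\eta=\tanh(\varepsilon/2)\sim\varepsilon/2$. Table 1 therefore also gives the optimal powers of $1/\varepsilon$ when retraining is used as post-processing, which is the application of Das et al.

## 5 Conclusion

We determined how far retraining can reduce the sample cost of label noise in the margin model with balanced classes and isotropic noise. The results have three main limitations. The lower bound concerns matrix–vector access and does not cover every polynomial-time algorithm. The limit $d\to\infty$ is taken before $p\to1/2$. The matching scheme uses real-valued labels and knows the law of $S$. It would be interesting to find the corresponding staircase for more than two classes.

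# Appendix

## A Proof of Theorem 4.1

We describe the exact law of a step (Lemma A.2), analyze an experiment whose angles are fixed in advance (Lemma A.3), and compare the two (Lemma A.4). First we record the properties of $F$.

**Lemma A.1.** *$F$ is continuous and nondecreasing, and $\eta^2a^2=F(0)\le F(b)\le\mathbb ES^2+b$.*

*Proof.* We have
$$\mathbb E[S\mid Y_b=y]=\frac{\mathbb E[Se^{yS-bS^2/2}]}{\mathbb E[e^{yS-bS^2/2}]}.$$
This is bounded and continuous in $(b,y)$, so $F$ is continuous by dominated convergence.

Realize $Y_b=bS+W_b$ with a Brownian motion $W$, and let $b<b'$. Since $Y_{b'}$ is sufficient for $S$ and $S-W_{b'}=(1+b')S-Y_{b'}$, we have $\psi_{b'}(Y_{b'})=\mathbb E[S-W_{b'}\mid Y_b,Y_{b'}]$. Its conditional expectation given $Y_b$ is $\psi_b(Y_b)$. Jensen's inequality gives monotonicity and the upper bound. Finally, $F(0)=(\mathbb ES)^2=\eta^2a^2$. ∎

### A.1 The law of one step

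Condition on the noisy labels and the private randomness, so that the scheme is deterministic. After $j$ steps, let $V_j\subset\mathbb R^n$ be the span of its label vectors, and let $U_j\subset\mathbb R^d$ be the span of the models it has trained or scored. Write $P_j^\perp$ for the projection onto $V_j^\perp$.

The answers to queries in $V_j$ or $U_j$ are already known. By linearity, and by replacing redundant queries with new ones, we may assume that step $j$ has one of two forms.

- A training step uses a unit vector $q_j\perp V_{j-1}$. Let $e_j$ be the normalized component of $X^{\mathsf T}q_j$ orthogonal to $U_{j-1}$.
- A scoring step uses a unit vector $e_j\perp U_{j-1}$. In this case set $q_j=0$.

In both cases the scheme learns $e_j$ and $\ell_j=Xe_j$. Together with the earlier pairs, these determine its answer.

Append a scoring step so that the output lies in $U_T$, where $T=o(d/\log d)$ is the total number of steps. Define $B_j$ by letting $B_j/(1+B_j)$ be the squared norm of the projection of $\mu$ onto $U_j$. The output has error at least $\mathcal E(B_T)$, so it suffices to bound $B_T$.

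**Lemma A.2.** *There are angles $\phi_j\in(-\pi/2,\pi/2)$ with the following properties. Define*
$$s_0=s,\qquad s_j=\frac{s_{j-1}-\sin\phi_j\,\ell_j}{\cos\phi_j},\qquad\kappa_j=\prod_{i\le j}\cos\phi_i.\tag{A.1}$$
*Then $1+B_j=\kappa_j^{-2}$. Conditionally on $\mathcal H_{j-1}=\sigma(s,(e_i,\ell_i,\phi_i)_{i<j})$, the following hold.*

*(a) In a training step, $\tan\phi_j=\langle q_j,s_{j-1}\rangle/r_j$ with $r_j\sim\chi_{d-j}$. The vector $e_j$ is uniform on the unit sphere of $U_{j-1}^\perp$ and independent of $r_j$. Put $\zeta_j=r_j/\cos\phi_j$.*

*(b) In a scoring step, $\zeta_j:=\sin\phi_j$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-j+1}$.*

*(c) In both cases $\ell_j=\zeta_jq_j+P_j^\perp\ell_j$. Given also $\zeta_j$ and $e_j$,*
$$P_j^\perp\ell_j\sim\mathcal N\big(\sin\phi_j\,P_j^\perp s_{j-1},\ \cos^2\phi_j\,P_j^\perp\big).\tag{A.2}$$

*Proof.* We carry the following statement through an induction. The projection of $\mu$ onto $U_j^\perp$ is $\kappa_j\mu_j$ for a unit vector $\mu_j$, and
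$$X=\sum_{i\le j}\ell_ie_i^{\mathsf T}+s_j\mu_j^{\mathsf T}+Z_j,\qquad s_j\perp V_j.$$
Given $\mathcal H_j$, the vector $\mu_j$ is uniform on the unit sphere of $U_j^\perp$. Given also $\mu_j$, the matrix $Z_j$ is standard Gaussian on the space of matrices with columns orthogonal to $V_j$ and rows orthogonal to $U_j$ and $\mu_j$. This holds for $j=0$.

In a training step, write $Z_{j-1}^{\mathsf T}q_j=r_jf$ with $f$ a unit vector. Then $r_j\sim\chi_{d-j}$, and $(\mu_{j-1},f)$ is a uniform orthonormal pair in $U_{j-1}^\perp$, independent of $r_j$. With $\phi_j$ as in (a),
$$e_j=\sin\phi_j\,\mu_{j-1}+\cos\phi_j\,f.$$
In a scoring step, use this equation to define $\phi_j$ and the unit vector $f\perp\mu_{j-1}$, and set $r_j=0$. This gives (b).

In either case, set $\mu_j=\cos\phi_j\,\mu_{j-1}-\sin\phi_j\,f$, so that $\mu_{j-1}=\sin\phi_j\,e_j+\cos\phi_j\,\mu_j$. In a training step, $(e_j,\mu_j)$ is again a uniform pair independent of $r_j$, which gives (a). In both cases $\mu_j$ is uniform on the unit sphere of $U_j^\perp$ given $(e_j,\zeta_j)$.

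Orthogonal components of a standard Gaussian matrix are independent. So, given $(\mu_{j-1},f,r_j)$,
$$Z_{j-1}=(r_jq_j+g)f^{\mathsf T}+Z_j,$$
where $g\sim\mathcal N(0,P_j^\perp)$, and $Z_j$ is independent of $g$ with the required law. Therefore
$$Xe_j=\sin\phi_j\,s_{j-1}+\cos\phi_j(r_jq_j+g),\qquad X\mu_j=\cos\phi_j\,s_{j-1}-\sin\phi_j(r_jq_j+g).$$
The first identity gives (c). The second vector equals $s_j$ from (A.1), and it is orthogonal to $V_j$ by the choice of $\phi_j$. This completes the induction. ∎

Fix $K>0$. Constants below may depend on $K$, $\lambda$ and the law of $S$. Standard tail bounds give an event $\mathcal G$, with probability tending to one, on which:

- $\|X\|\le n$;
- every training step has $r_i^2\ge d-T-d^{2/3}$;
- every scoring step has $\tan^2\phi_i\le10\log d/d$.

By Lemma A.2, $B_i-B_{i-1}=\tan^2\phi_i/\kappa_{i-1}^2$. So on $\mathcal G$, the scoring steps with $B_{i-1}\le K$ contribute $o(1)$ in total. For $j<T$ with $B_j\le K$, it follows that
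$$B_{j+1}\le\frac{1+o(1)}d\,\Gamma_j^2+o(1),\qquad\text{where}\quad\Gamma_j^2=\sum_{i\le j+1}\frac{\langle q_i,s_{i-1}\rangle^2}{\kappa_{i-1}^2}.\tag{A.3}$$

### A.2 An experiment with fixed angles

Fix $j<T$. Call $(s,(\zeta_i,e_i,P_i^\perp\ell_i)_{i\le j})$ the *record*. It determines $\ell_1,\dots,\ell_j$ and $q_1,\dots,q_{j+1}$. In the true experiment it also determines $\phi=(\phi_1,\dots,\phi_j)$, since $\sin\phi_i=\langle q_i,s_{i-1}\rangle/\zeta_i$ in a training step.

For any $\alpha\in(-\pi/2,\pi/2)^j$, define $s_i(\alpha)$, $\kappa_i(\alpha)$ and $\Gamma_j(\alpha)$ from the record by putting $\alpha$ in place of $\phi$ in (A.1) and (A.3). Put $B_j(\alpha)=\kappa_j(\alpha)^{-2}-1$.

For deterministic $\alpha$, define a law $\mathbb Q_\alpha$ on records as follows. Draw $s$ as before, together with independent $g_1,\dots,g_j\sim\mathcal N(0,I_n)$. Put $\tilde s_0=s$ and
$$w_i=\sin\alpha_i\,\tilde s_{i-1}+\cos\alpha_i\,g_i,\qquad\tilde s_i=\cos\alpha_i\,\tilde s_{i-1}-\sin\alpha_i\,g_i.$$
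Now run the scheme on artificial answers. Using independent auxiliary randomness, draw $\zeta_i$ uniformly from $[-n,n]$, and in training steps draw $e_i$ as in Lemma A.2(a). Answer with $e_i$ and $\ell_i=\zeta_iq_i+P_i^\perp w_i$.

We have $\tilde s_i=(\tilde s_{i-1}-\sin\alpha_i\,w_i)/\cos\alpha_i$ and $\ell_i-w_i\in V_i$. Induction gives
$$s_i(\alpha)-\tilde s_i\in V_i.\tag{A.4}$$
Hence (A.2) holds under $\mathbb Q_\alpha$, with $\alpha_i$ and $s_{i-1}(\alpha)$ in place of $\phi_i$ and $s_{i-1}$.

**Lemma A.3.** *For each $\epsilon>0$ there is $c>0$ such that, for large $n$, all $j<T$ and all $\alpha$ with $B_j(\alpha)\le K$,*
$$\mathbb Q_\alpha\Big(\Gamma_j(\alpha)>\sqrt{nF(B_j(\alpha))}+3\epsilon\sqrt n\Big)\le e^{-cn}.$$

*Proof.* In this proof, $\kappa_i=\kappa_i(\alpha)$ and $b=B_j(\alpha)$. Put $\beta_i=\tan\alpha_i/\kappa_{i-1}$. Then $\sum_i\beta_i^2=b$ and
$$M_i:=\tilde s_i/\kappa_i=s-\sum_{l\le i}\beta_lg_l.$$
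By (A.4), $\Gamma_j(\alpha)$ is the norm of the vector with entries
$$\langle q_i,M_{i-1}\rangle=\langle q_i,M_j\rangle+\Delta_i,\qquad\Delta_i=\sum_{l=i}^j\beta_l\langle q_i,g_l\rangle,\qquad i\le j+1.$$
Let $Y=bs+\sum_l\beta_lg_l$, whose entries are independent copies of $Y_b$. Let $\Pi$ be the projection onto $V_{j+1}$. The nonzero $q_i$ are orthonormal, so
$$\Gamma_j(\alpha)\le\|\psi_b(Y)\|+\|\Pi(M_j-\psi_b(Y))\|+\|\Delta\|.$$
We bound each term outside an event of exponentially small probability.

*First term.* The entries of $\psi_b(Y)$ are independent and uniformly sub-gaussian, with second moment $F(b)$. Bernstein's inequality gives $\|\psi_b(Y)\|\le\sqrt{nF(b)}+\epsilon\sqrt n$.

*Second term.* Put $\tau_i=\kappa_{i-1}\sin\alpha_i$. Inverting the rotations gives $s=\sum_i\tau_iw_i+\kappa_j\tilde s_j$, and hence
$$Y=(1+b)s-M_j=(1+b)\sum_i\tau_iw_i.$$
In each of the $n$ coordinates, $(w_1,\dots,w_j,\tilde s_j)$ is a fixed orthogonal transformation of $(s,g_1,\dots,g_j)$. If that coordinate of $s$ equals $S$, the corresponding coordinates of $(w_1,\dots,w_j)$ have law $\mathcal N(S\tau,I_j-\tau\tau^{\mathsf T})$. So that coordinate of $Y$ is sufficient for $S$.

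Condition on all the $w_i$ and on the auxiliary randomness. Then $\Pi$ is fixed, and
$$M_j-\psi_b(Y)=(1+b)\big(s-\mathbb E[s\mid Y]\big)$$
has independent, centered, bounded entries. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $V_{j+1}$ with at most $5^T=e^{o(n)}$ points. This bounds the second term by $\epsilon\sqrt n$.

*Third term.* Each $g_l$ is independent of $(q_1,\dots,q_l,g_1,\dots,g_{l-1})$. So $(\langle q_i,g_l\rangle)_{i\le l}$ can be realized as a triangular array of independent standard normals, with the rows where $q_i=0$ set to zero. Thus $\|\Delta\|^2$ is stochastically dominated by $K\chi_T^2$. Since $T=o(n)$, we get $\|\Delta\|\le\epsilon\sqrt n$. ∎

### A.3 Change of measure

Round each $\phi_i$ toward zero to a multiple of $n^{-10}$. Let $\mathcal A_\alpha$ be the set of true records for which this rounding gives $\alpha$, $B_j\le K$, and $\|\ell_i\|\le n$ for all $i\le j$.

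**Lemma A.4.** *On $\mathcal A_\alpha$ we have $B_j(\alpha)\le K$, $B_j(\alpha)=B_j+o(1)$ and $\Gamma_j(\alpha)=\Gamma_j+o(1)$, uniformly. For large $n$, every measurable $\mathcal S\subset\mathcal A_\alpha$ satisfies $\mathbb P(\mathcal S)\le2n^{2T}\mathbb Q_\alpha(\mathcal S)$.*

*Proof.* Fix a record in $\mathcal A_\alpha$, and let $\alpha'$ lie on the segment from $\alpha$ to $\phi$. Since we rounded toward zero, all $\cos\alpha'_i$ and $\kappa_i(\alpha')$ are at least $(1+K)^{-1/2}$. The formula
$$s_i(\alpha')=\frac1{\kappa_i(\alpha')}\Big(s-\sum_{l\le i}\kappa_{l-1}(\alpha')\sin\alpha'_l\,\ell_l\Big)$$
shows that $s_i(\alpha')$ and its partial derivatives have norm $O(n^2)$.

Let $D(\alpha')$ be the product of the Gaussian densities (A.2) with angles $\alpha'$. Up to a term that does not depend on $\alpha'$,
$$-\log D(\alpha')=\sum_{i\le j}\left[\dim(V_i^\perp)\log\cos\alpha'_i+\frac{\|P_i^\perp(\ell_i-\sin\alpha'_i\,s_{i-1}(\alpha'))\|^2}{2\cos^2\alpha'_i}\right].$$
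So every partial derivative of $\log D$, $\Gamma_j^2$ and $B_j$ is $O(n^5)$ on the segment. Each of these functions therefore changes by $O(n^{-4})$ between $\alpha$ and $\phi$. This proves the first claims and gives $D(\phi)\le2D(\alpha)$.

The two experiments use the same law for $s$ and the same conditional laws for the $e_i$. It remains to compare the densities of the $\zeta_i$, which lie in $[-n,n]$ on $\mathcal A_\alpha$. Under $\mathbb Q_\alpha$ each density is $1/(2n)$.

Under $\mathbb P$, the density is at most $\sqrt d$ in a scoring step. In a training step, $\zeta_i^2=r_i^2+\langle q_i,s_{i-1}\rangle^2$. Its density is the $\chi_{d-i}$ density at $r_i$ divided by $\cos\phi_i$, which is at most $\sqrt{1+K}$. Each density ratio is therefore at most $n^2$ for large $n$. Multiplying the ratios proves the lemma. ∎

### A.4 Completing the proof

There are at most $T(4n^{10})^T$ pairs $(j,\alpha)$, and $n^{O(T)}=e^{o(n)}$. Combine Lemmas A.3 and A.4 with a union bound and the uniform continuity of $F$ on $[0,K]$. With probability tending to one, $\Gamma_j\le\sqrt{nF(B_j)}+4\epsilon\sqrt n$ for every $j<T$ with $B_j\le K$.

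Insert this in (A.3) and rename $\epsilon$. For any fixed $K,\epsilon>0$, with probability tending to one,
$$B_{j+1}\le\lambda F(B_j)+\epsilon\qquad\text{for every }j<T\text{ with }B_j\le K.\tag{A.5}$$

For part (ii), take $K=b$ and $\epsilon=b-\lambda F(b)$. Since $B_0=0$ and $F$ is nondecreasing, (A.5) gives $B_T\le b$ by induction.

For part (i), put $b'_0=\epsilon$, $b'_{i+1}=\lambda F(b'_i)+2\epsilon$ and $K=b'_t$. Apply (A.5) to the training steps, and recall that the scoring steps contribute $o(1)$ in total. By induction, $B_j\le b'_i$ as long as at most $i$ training steps have been taken. Finally, $b'_t\to b_t$ as $\epsilon\to0$. ∎

## B Proof of Theorem 4.2

We use the following special case of Theorem 2 of Bayati and Montanari (2011). Let $A\in\mathbb R^{(d-1)\times n}$ have independent $\mathcal N(0,1/(d-1))$ entries and be independent of $s$. Let $f_t:\mathbb R^2\to\mathbb R$ be Lipschitz. Start from $\bar v^1=c\mathbf 1$ with $c\ne0$, $\omega^0=0$ and $\xi_0=0$, and iterate
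$$\omega^t=A\bar v^t-\xi_{t-1}\omega^{t-1},\qquad w^t=A^{\mathsf T}\omega^t-\bar v^t,\qquad\bar v^{t+1}=f_t(w^t,s),$$
where $\xi_t=\frac1{d-1}\sum_i\partial_1f_t(w_i^t,s_i)$. Put $\sigma_1^2=\lambda c^2$ and $\sigma_{t+1}^2=\lambda\,\mathbb Ef_t(\sigma_tG,S)^2$. Then almost surely
$$\frac{\|\omega^t\|^2}d\to\sigma_t^2,\qquad\frac1n\sum_i\varphi(w^t_i,s_i)\to\mathbb E\,\varphi(\sigma_tG,S)$$
for every pseudo-Lipschitz function $\varphi$ of order two.

Take $A=Z^{\mathsf T}/\sqrt{d-1}$, written in a basis of $\mu^\perp$. Take $c=\mathbb ES$ and $f_t(w,s)=\psi_{b_t}(b_ts+w)$. Because $S$ is bounded, $\psi_b$ has bounded first and second derivatives. So the theorem applies, with $\sigma_t^2=b_t$ and $\xi_t\to\lambda c_t$.

Write $\theta^t=m_t\mu+\theta^t_\perp$ with $\theta_\perp^t\perp\mu$. We show by induction that
$$\|v^t-\bar v^t\|=o(\sqrt n),\qquad\|\theta^t_\perp-\omega^t/\sqrt d\|\to0,\qquad m_t\to b_t.$$
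For $t=1$ this follows from the definitions and the law of large numbers.

Suppose it holds for $t$. Since $\|A\|=O(1)$, the vector $X\theta^t-v^t$ is within $o(\sqrt n)$ of $b_ts+w^t$. The first two claims for $t+1$ follow from the Lipschitz property and $\xi_t\to\lambda c_t$. For the third, Gaussian integration by parts gives $b_tc_t=\mathbb E[\sqrt{b_t}\,G\,\psi_{b_t}(Y_{b_t})]$. Hence
$$m_{t+1}=\frac{\langle s,v^{t+1}\rangle}d-\lambda c_tm_t\ \to\ \lambda\,\mathbb E\big[(S-\sqrt{b_t}\,G)\,\psi_{b_t}(Y_{b_t})\big]=\lambda F(b_t)=b_{t+1}.$$
Thus $m_t/\|\theta_\perp^t\|\to\sqrt{b_t}$, and the error tends to $\mathcal E(b_t)$. ∎

## C Proof of Theorem 4.3

**Lemma C.1.** *Fix $0<\gamma\le\bar R$ and any even $k\ge2$. As $b\to0$, uniformly over $\eta\in(0,1]$ and laws of $R$ on $[\gamma,\bar R]$,*
$$\sqrt{F(b)}=\big(1+O(\sqrt b)\big)\Big(\eta^2a^2+\sum_{j=2,4,\dots,k}\frac{h_j^2\,b^{j-1}}{(j-1)!}\Big)^{1/2}+O\big(b^{(k+1)/2}\big).$$

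*Proof.* Put $\rho^2=b/(1+b)$ and $W=Y_b/\sqrt{b(1+b)}=\rho S+\sqrt{1-\rho^2}\,G$. By Mehler's formula, the density of $W$ relative to $\mathcal N(0,1)$ is
$$f(w)=\frac1{\sqrt{1-\rho^2}}\,\mathbb E\exp\Big(\frac{2\rho Sw-\rho^2(S^2+w^2)}{2(1-\rho^2)}\Big)=\sum_{j\ge0}\frac{\rho^j\,\mathbb E\,\mathrm{He}_j(S)}{j!}\,\mathrm{He}_j(w).$$
Differentiating the first expression gives $\psi_b(Y_b)=f'(W)/(\rho f(W))$. So $\sqrt{F(b)}=\|f^{-1/2}f'/\rho\|_2$, where $\|\cdot\|_r$ is the Gaussian $L^r$ norm. The first expression also gives $|\log f(w)|=O(\rho(1+w^2))$, so $\|f^{-1/2}-1\|_4=O(\rho)$.

The coefficient $\mathbb E\,\mathrm{He}_j(S)$ equals $h_j$ for even $j$ and $\eta h_j$ for odd $j$. Cramér's inequality gives $|h_j|\le2e^{\bar R^2/4}\sqrt{j!}$, and hypercontractivity gives $\|\mathrm{He}_j\|_4\le3^{j/2}\sqrt{j!}$. Differentiating the series, we obtain
$$\|f'/\rho-\Psi\|_4=O(\eta\rho^2+\rho^{k+1}),\qquad\Psi=\eta a+\sum_{j=2,4,\dots,k}\frac{h_j\rho^{j-1}}{(j-1)!}\,\mathrm{He}_{j-1}.$$
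We have $\|\Psi\|_4=O(\|\Psi\|_2)$ and $\eta\le\|\Psi\|_2/\gamma$. Hölder's inequality now gives $\sqrt{F(b)}=(1+O(\rho))\|\Psi\|_2+O(\rho^{k+1})$. Orthogonality of the Hermite polynomials finishes the proof. ∎

Define $b^*$ by $\mathcal E(b^*)=\delta$. Theorems 4.1 and 4.2 give
$$\lambda_t=\inf\{\lambda:b_t>b^*\},\qquad\lambda_\infty=\max_{0\le b\le b^*}\frac b{F(b)}.\tag{C.1}$$
To see the second identity, note that Theorem 4.1(ii) applies when $\lambda$ is below the maximum. When $\lambda$ is above it, $\lambda F$ has no fixed point in $[0,b^*]$, so the nondecreasing sequence $b_t$ leaves this interval.

Now let $k$ be the index of $R$, and put $H=h_k^2/(k-1)!$. By Lemma C.1, as $b\to0$,
$$F(b)=\big(1+O(\sqrt b)\big)\big(\eta^2a^2+Hb^{k-1}\big).\tag{C.2}$$
Together with Lemma A.1, this gives a constant $A\ge1$, independent of $\eta$, such that
$$A^{-1}(\eta^2+b^{k-1})\le F(b)\le A(\eta^2+b^{k-1})\qquad\text{on }[0,b^*].\tag{C.3}$$

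**Part (i).** Write $\lambda=L\eta^{-\nu_t}$. Define $\pi_1=\eta^{2-\nu_t}$ and $\pi_{i+1}=\eta^{-\nu_t}\pi_i^{k-1}$. The definition of $\nu_t$ gives $\pi_t=1$. Iterates of an increasing map are monotone, so $\pi_1\le\dots\le\pi_t=1$.

If $2AL<\min(1,b^*)$, then (C.3) and induction give $b_i\le2AL\pi_i$ for $i\le t$, since
$$b_{i+1}\le AL(\pi_1+\pi_{i+1})\le2AL\pi_{i+1}.$$
So $b_t<b^*$. If $L$ is a large constant, then $b_i>b^*\pi_i$ for $1\le i\le t$, since $b_1\ge L\pi_1/A$ and
$$b_{i+1}\ge\lambda F(b^*\pi_i)\ge A^{-1}L(b^*)^{k-1}\pi_{i+1}.$$
So $b_t>b^*$. Part (i) follows from (C.1).

**Part (ii).** For $k=2$, combine (C.1) and (C.3). For $k\ge4$, the function $b/(\eta^2a^2+Hb^{k-1})$ is maximized at
$$b=\Big(\frac{\eta^2a^2}{(k-2)H}\Big)^{1/(k-1)},$$
where its value is $C(R)\eta^{-2+2/(k-1)}$. As $\eta\to0$, this maximizer tends to zero and the value diverges. By (C.3), $b/F(b)$ stays bounded on $[b',b^*]$ for each fixed $b'>0$. The claim follows from (C.1) and (C.2). ∎

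## D Proof of Theorem 4.5

Define $L_i$ by $L_i(x^2)=\mathrm{He}_{2i}(x)$. These are the monic orthogonal polynomials for $G^2$. Their zeros interlace, the smallest zero of $L_i$ is $\gamma_i^2$, and $\mathbb EL_i(G^2)^2=(2i)!$.

**Construction of $R_\gamma$.** Put $t_0=\gamma^2$ and
$$c=\frac{L_{m+1}(t_0)}{L_m(t_0)},\qquad Q=L_{m+1}-cL_m.$$
The point $t_0$ lies below all zeros of $L_m$, and at or above only the first zero of $L_{m+1}$. So $c\ge0$, with equality exactly when $\gamma=\gamma_{m+1}$.

At the zeros of $L_m$, the polynomial $Q$ equals $L_{m+1}$. It therefore alternates in sign there and is negative at the largest one. This gives $m$ zeros $t_1<\dots<t_m$ of $Q$ above $\gamma_m^2$. The remaining zero is $t_0$.

Let $\Lambda_0,\dots,\Lambda_m$ be the Lagrange polynomials for these nodes, and put $\omega_i=\mathbb E\Lambda_i(G^2)$. The polynomial $Q$ is orthogonal to all polynomials of degree below $m$. Division by $Q$ therefore shows that
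$$\mathbb EJ(G^2)=\sum_i\omega_iJ(t_i)\qquad\text{whenever }\deg J\le2m.$$
Taking $J=\Lambda_i^2$ and $J=1$ shows that the weights are positive and sum to one. So we may let $R_\gamma^2=t_i$ with probability $\omega_i$. Taking $J=\Lambda_i$ shows that no other weights match these moments.

**Part (i).** Since $h_{2i}=\mathbb EL_i(R^2)$, the index of $R$ exceeds $4m$ exactly when $R^2$ and $G^2$ share their first $2m$ moments. This holds for $R_\gamma$. Let $R\ge\gamma$ be any such variable, and consider
$$N(t)=(t-t_0)\prod_{i=1}^m(t-t_i)^2=Q(t)\prod_{i=1}^m(t-t_i).$$
This polynomial is monic of degree $2m+1$ and nonnegative on $[t_0,\infty)$. Orthogonality gives $\mathbb EN(G^2)=-c\,(2m)!$. Since $N-L_{2m+1}$ has degree at most $2m$,
$$h_{4m+2}=\mathbb EN(R^2)-\mathbb EN(G^2)\ge c\,(2m)!.\tag{D.1}$$
Equality holds exactly when $R^2$ is supported on the nodes, that is, when $R$ has the law of $R_\gamma$.

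If $\gamma>\gamma_{m+1}$, then $c>0$, and (D.1) proves the claim. If $\gamma=\gamma_{m+1}$, then $c=0$, and only $R_\gamma$ has index above $4m+2$. Its nodes are the zeros of $L_{m+1}$, so
$$h_{4m+4}=\mathbb EL_{m+1}(R_\gamma^2)^2-\mathbb EL_{m+1}(G^2)^2=-(2m+2)!.$$

**Part (ii).** We first show that, for $\gamma\le1$, the law of $R_\gamma$ maximizes $C(R)$ among laws of index $k(\gamma)$. If $\gamma=\gamma_{m+1}$, it is the only such law. Otherwise (D.1) shows that it minimizes $|h_{4m+2}|$, and it remains to show that it also minimizes $a$.

Let $J$ be the polynomial of degree at most $2m$ that agrees with $\sqrt t$ at $t_0$, and agrees with it to first order at $t_1,\dots,t_m$. The Hermite remainder formula expresses $\sqrt t-J(t)$ as $N(t)/(2m+1)!$ times a value of the derivative of order $2m+1$ of the square root. Odd derivatives of the square root are positive, so $\sqrt t\ge J(t)$ on $[t_0,\infty)$. Therefore
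$$\mathbb ER\ge\mathbb EJ(R^2)=\mathbb EJ(G^2)=\mathbb EJ(R_\gamma^2)=\mathbb ER_\gamma.$$

The lower bound in (ii) is Theorem 4.3 applied to $R_\gamma$. For the upper bound, take any sequence $\eta_i\to0$ and any laws $R_i$ on $[\gamma,\bar R]$. Pass to a subsequence that converges weakly to a law $R$, whose index $k$ is at most $k(\gamma)$.

Let $a$ and $H=h_k^2/(k-1)!$ be the quantities for $R$, and let $F_i$ be the function for $(R_i,\eta_i)$. Apply Lemma C.1 with this $k$, and drop the nonnegative terms with $j<k$. Since moments converge, for each $\epsilon>0$ there is $b'>0$ such that, for large $i$,
$$F_i(b)\ge(1-\epsilon)\big(\eta_i^2a^2+Hb^{k-1}\big)\qquad\text{on }[0,b'].$$
Also $b^*\le\Phi^{-1}(\delta)^2/\gamma^2$ for every law. By monotonicity of $F_i$, the range $b\ge b'$ contributes $O(1)$ to the maximum in (C.1).

So along the subsequence, $\lambda_\infty=O(1)$ if $k=2$, and $\lambda_\infty\le(1+o(1))C(R)\eta_i^{-2+2/(k-1)}$ if $k\ge4$. When $\gamma>1$, only $k=2$ is possible. When $\gamma\le1$, the bound is of lower order if $k<k(\gamma)$, and $C(R)\le C(R_\gamma)$ if $k=k(\gamma)$. This proves (ii). ∎
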